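# Learning probabilities from low-order and smooth observables: maximum entropy versus typical admissible distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target distribution over $N$ binary variables is known through the exact averages of $M$ observables. We compare the maximum entropy (ME) distribution with the other distributions having these averages, weighted by $e^{\Gamma S}$, where $S$ is the entropy. Let $\gamma=\lim(\log\Gamma)/N$.

We first take arbitrary observables of degree $o(\log N)$, such as pairwise correlations. The target is a mixture of product measures with few frozen spins, for instance an Ising model with bounded fields and a coupling matrix of bounded norm. For $\gamma<\log2$ we prove that typical admissible distributions, and their center of mass, have the same Kullback–Leibler error as the uniform distribution, up to $o(N)$. For $\gamma>\log 2$ they asymptotically do as well as ME. The bound on the degree cannot be relaxed to $O(\log N)$.

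We then take smooth Gaussian observables. The target has a bounded, self-averaging energy per spin of bounded degree, and an entropy per spin $\sigma_1\in(0,\log2)$. A large enough polynomial number of observables makes the ME distribution converge to the target. With the same data and $\gamma<\log2$, typical admissible distributions condense, and their entropy per spin tends to zero. When the spectrum of the observables decays as a power law, the learning threshold of an unbiased draw is $M=e^{N\sigma_1+o(N)}$.

## 1 Introduction

Experiments on a system of many interacting variables rarely determine its distribution. They provide a limited number of averages, which a huge set of distributions reproduce. The maximum entropy (ME) principle [1] selects one of them, often with success, as in the description of neural activity from pairwise correlations [2]. There are two possible explanations for this success. The averages may be so informative that almost any admissible distribution would do, or the ME distribution may be exceptional.

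Obuchi, Cocco and Monasson [3] made this alternative quantitative. They studied the set of admissible distributions, called the version space, with a weight $e^{\Gamma S}$ that favors large entropies. For observables with independent random values on the $2^N$ configurations, their replica calculation gives a distance to the target whose exponential rate does not depend on $\Gamma$. They expected the bias to become useful for smooth observables and targets. They also asked how many observables would then be needed, and whether phase transitions would occur. Preliminary evidence was given in [4]. Ferrari, Obuchi and Mora [5] later sampled the version space for up to eight retinal neurons, and found an advantage for ME that grows with the population size. We know of no large-$N$ theorem for pairwise correlations or for smooth ensembles.

The present work gives such theorems. The first concerns any family of observables of degree $o(\log N)$, and *soft* targets. These are mixtures of product measures with few frozen spins, and include the usual Ising and spin-glass models at every positive temperature. When $\Gamma$ is exponentially smaller than $2^N$, a typical admissible distribution gives probability $2^{-N+o(N)}$ to a new sample from the target. To leading order it predicts no better than coin tossing, although it fits all the data exactly. The same is true of the center of mass. When $\Gamma\gg2^N$, the performance of ME is recovered.

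The other theorems concern smooth Gaussian observables and *regular* targets, whose energy per spin is a bounded, self-averaging polynomial of bounded degree. The ME distribution learns such a target from polynomially many observables. From the same data, a typical admissible distribution puts nearly all its mass on $e^{o(N)}$ configurations. For power-law spectra we also treat exponentially many observables. In an explicit range of parameters, typical distributions then have the smallest entropy and the largest squared error in the whole version space, to leading order.

Several earlier results are related to these. The uniform measure on a polytope $\{p\ge0,\ Lp=b\}$ has been approximated by independent exponential variables under non-degeneracy conditions [6,7]. We need to allow a few coordinates to dominate, so we use an exact sum rule instead. Its case $\Gamma=0$ belongs to the geometry of cone volumes [8]. Condensation under linear constraints is known for contingency tables [9] and for random states of fixed energy [10]. Admissible distributions of low entropy were constructed in [11], whereas our question is which distributions are typical. Our anti-concentration step comes from work on the polynomial Littlewood–Offord problem [12,13,14].

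Definitions are given in sec. 2, and the results are stated in sec. 3. The proofs, which do not use replicas, are in sec. 4 and in the Appendices. The questions left open are listed in sec. 5.

## 2 Definitions and notations

### 2.1 Target distribution

There are $K=2^N$ configurations $s\in\{\pm1\}^N$. Functions of $s$ are vectors in $\mathbb R^K$, with $g\cdot x=\sum_sg_sx_s$. We write $p(T)=\sum_{s\in T}p_s$. Every function has an expansion $g_s=\sum_A\tilde g(A)s_A$, where $s_A=\prod_{i\in A}s_i$. Its degree is the largest $|A|$ that occurs.

For each $N$ the target is a strictly positive distribution $\hat p_s=e^{-N\omega_s}$. We use two classes of targets.

**Soft targets.** In a product measure, call a spin $\theta$-frozen if one of its two values has probability less than $\theta$. The target is *soft* if it is a mixture of product measures with the following property. For every $\eta>0$ there is $\theta>0$ such that, for large $N$, the mean number of $\theta$-frozen spins is at most $\eta N$.

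Appendix A shows that the following targets are soft, for any constants $b,\Delta$:

1. an arbitrary distribution whose spins are then flipped independently, with a fixed probability in $(0,1/2]$;
2. the Ising model $\hat p_s\propto\exp(\frac12s^{\mathsf T}Js+\sum_ih_is_i)$, with operator norm $\|J\|\le b$ and $\sum_ih_i^2\le bN$;
3. a Markov random field on a graph of maximal degree $\Delta$, in which one spin flip changes $\hat p_s$ by a factor of at most $b$.

**Regular targets.** The target is *regular* if:

- the degree and the maximum of $\omega$ are bounded independently of $N$;
- $\omega_s\to\sigma_1\in(0,\log2)$ in probability under $\hat p$;
- $\omega_s\to\omega_0$ in probability under the uniform distribution.

Then $\sigma_1$ is the entropy per spin. Also $\omega_0\ge\log2$, because at most $e^{Nt}$ configurations have $\omega_s\le t$.

The independent spin model (ISM) of [3] is $\hat p_s\propto e^{H\sum_is_i}$, with $H>0$. It is both soft and regular, with $\omega_0=\log(2\cosh H)$ and $\sigma_1=\omega_0-H\tanh H$.

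### 2.2 Version space and entropic bias

Let $V$ be the span of the constant function and of the observables $v^1,\dots,v^M$. We assume that $m=\dim V<K$. The version space is the polytope

$$\mathcal P=\{p\ge0:\ p-\hat p\in V^\perp\},$$

of dimension $K-m$. Its elements are called admissible.

The distribution $p^{\rm ME}$ maximizes $S(p)=-\sum_sp_s\log p_s$ over $\mathcal P$. It satisfies $\log p^{\rm ME}\in V$, so that

$$\mathrm{KL}(p\,\|\,p^{\rm ME})=S(p^{\rm ME})-S(p)\qquad(p\in\mathcal P).\tag{1}$$

Let $\rho$ be the probability measure on $\mathcal P$ with density proportional to $e^{\Gamma S(p)}$, where $\Gamma\ge0$. This is the measure of [3] at zero tolerance. Averages over $\rho$ are written $\langle\cdot\rangle$, and $\bar p=\langle p\rangle$ is the center of mass. We set

$$\alpha=\lim\frac{\log M}{N},\qquad\gamma=\lim\frac{\log\Gamma}{N}\in[-\infty,\infty],$$

and assume that these limits exist whenever they appear. The unbiased measure has $\gamma=-\infty$. The choice $\Gamma=\infty$ stands for the point mass at $p^{\rm ME}$.

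### 2.3 Smooth random observables

In the random setting the observables are independent copies of

$$v_s=\sum_A\sqrt{w_A}\,\zeta_A\,s_A,\qquad\sum_Aw_A=1,$$

where the $\zeta_A$ are independent standard Gaussian variables. We always take $\alpha<\log2$. The ensemble of [3] is $w_A=2^{-N}$.

We call the ensemble *smooth* if, for some constant $c>0$,

$$w_\emptyset\ge N^{-c},\qquad w_A\le N^cw_{A'}\quad\text{whenever }|A\triangle A'|=1.\tag{2}$$

It is *finitely smooth* if, in addition, $w_A\ge N^{-c}2^{-N}$ for all $A$.

For example, let order $d$ carry a share $\nu_d$ of the variance, so that $w_A=\nu_{|A|}/\binom N{|A|}$. The spectra $\nu_d\propto2^{-d}$ and $\nu_d\propto1/d!$ are smooth. Every power law $\nu_d\propto(1+d)^{-\beta}$ with fixed $\beta>1$ is finitely smooth. In all these cases the mean square change of $v_s$ under one spin flip tends to zero.

## 3 Overview of results

### 3.1 Order parameters

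As in [3], we consider the squared distances

$$R=\|\bar p-\hat p\|_2^2\ \le\ Q=\langle\|p-\hat p\|_2^2\rangle .$$

We also use $\|p-\hat p\|_1$, whose largest possible value is 2, and the information gain

$$I(p)=\sum_s\hat p_s\log(Kp_s)=\mathrm{KL}(\hat p\,\|\,\text{uniform})-\mathrm{KL}(\hat p\,\|\,p).$$

This is the mean log-likelihood of a new sample, relative to a prediction made without any data.

For the ME distribution, $I(p^{\rm ME})=N\log2-S(p^{\rm ME})$. If the magnetizations $\mu_i$ are among the measured averages, subadditivity of entropy gives $I(p^{\rm ME})\ge\frac12\sum_i\mu_i^2$. The gain of ME is thus of order $N$ whenever a finite fraction of the magnetizations stay away from zero.

### 3.2 Low-order observables

**Theorem 1.**

(a) *Let the target be soft, and let the observables be any functions of degree at most $k=o(\log N)$. If $\gamma<\log2$, then*

$$\sum_s\hat p_s\,|\log(K\bar p_s)|=o(N),\qquad\Big\langle\sum_s\hat p_s\,|\log(Kp_s)|\Big\rangle=o(N).$$

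*In particular $I(\bar p)=o(N)$. Moreover, for every $\epsilon>0$ and all large $N$,*

$$\rho\{p:\ I(p)\ge\epsilon N\}\le\exp(-e^{\epsilon N/2}).$$

(b) *For every target, all observables and every $\Gamma>0$,*

$$\langle\mathrm{KL}(p\,\|\,p^{\rm ME})\rangle\le\frac{2^N}\Gamma,\qquad I(\bar p)\ge\langle I(p)\rangle\ge I(p^{\rm ME})-\frac{2^N}\Gamma .$$

In part (a) the observables may be chosen with knowledge of the target, and the target need not be an ME model. If ME gains an amount of order $N$, the distributions that do as well have doubly exponentially small measure.

When the ME model is exact, the transition is complete.

**Corollary 1.** *Let the target be soft and the observables have degree $o(\log N)$. Suppose that $\log\hat p\in V$, and that $\omega_s\to\sigma_1<\log2$ in probability under $\hat p$. Then $\|\bar p-\hat p\|_1$ and $\langle\|p-\hat p\|_1\rangle$ tend to 2 if $\gamma<\log2$, and to 0 if $\gamma>\log2$.*

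Some assumption on the target is necessary, since a target frozen in one configuration is determined by its magnetizations. The assumption on the degree is sharp.

**Proposition 1.** *Take the ISM and $\Gamma=0$. For every $\epsilon>0$ there is a single observable of degree $O(\log N)$ such that $I(\bar p)\ge N(\log2-\sigma_1-\epsilon)$ for large $N$.*

### 3.3 Smooth observables: condensation

In the next two theorems, limits hold in probability over the observables.

**Theorem 2.** *Let the target be regular and the ensemble smooth. There is a constant $C_0$ such that the following holds for $M\ge N^{C_0}$.*

(a) *If $\gamma>\log2$, and in particular for the ME distribution, then $\langle\|p-\hat p\|_1\rangle\to0$ and $\langle S\rangle/N\to\sigma_1$.*

(b) *If $\gamma<\log2$ and $\log M=o(N/\log N)$, there is a set $Z$ of $e^{o(N)}$ configurations with $\bar p(Z)\to1$. Consequently $\|\bar p-\hat p\|_1\to2$ and $\langle S\rangle/N\to0$.*

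Informally, the volume of the version space is controlled by the small probabilities, because there are so many of them. Volume is gained by meeting the constraints with as little mass as possible, which leaves more mass for those coordinates. For generic observables the most economical solution is sparse.

### 3.4 Smooth observables: phase diagram

**Theorem 3.** *Let the target be regular, the ensemble finitely smooth, and $0<\alpha<\log2$.*

(a) *If $\alpha>\sigma_1$, then $\max_{p\in\mathcal P}\|p-\hat p\|_1\to0$. If $\max(\alpha,\gamma)<\sigma_1$, then $\langle\|p-\hat p\|_1\rangle$ stays bounded away from zero. This second assertion holds for arbitrary observables, and also for $\alpha=0$.*

(b) *If $\alpha<\sigma_1$, then uniformly over $p\in\mathcal P$,*

$$S(p)\ge N\alpha-o(N),\qquad\|p-\hat p\|_2^2\le e^{-N\alpha+o(N)}.$$

(c) *Suppose that $\alpha<\sigma_1$ and*

$$\max(\gamma,\sigma_1)<\min(\log2,\ \omega_0-\alpha/2).\tag{3}$$

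*Then $\|\bar p-\hat p\|_1\to2$, and the bounds in (b) are attained:*

$$\langle S\rangle/N\to\alpha,\qquad R=e^{-N\alpha+o(N)},\qquad Q=e^{-N\alpha+o(N)}.$$

(d) *If $\gamma>\log2$, then $R\le Q\le e^{-N[\alpha+\min(\alpha,\,\gamma-\log2)]+o(N)}$.*

Parts (c) and (d) show that the bias reduces $R$ by an exponential factor, which confirms the expectation of [3] for these ensembles.

Suppose that $2(\omega_0-\log2)\ge\sigma_1$, as is the case for the ISM with $H\ge3/4$. For $\alpha<\sigma_1$, condition (3) then reduces to $\gamma<\log2$. Theorems 2(a) and 3 give the whole phase diagram away from its boundary:

| Region | $\lim\langle\Vert p-\hat p\Vert_1\rangle$ | $\lim\langle S\rangle/N$ |
|---|---|---|
| $\alpha<\sigma_1$ and $\gamma<\log2$ | $2$ | $\alpha$ |
| $\alpha>\sigma_1$ or $\gamma>\log2$ | $0$ | $\sigma_1$ |

For other regular targets the first row is proved under (3). Appendix B shows that the term $\omega_0-\alpha/2$ cannot simply be removed.

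## 4 Analytical calculations

### 4.1 An exact sum rule for the center of mass

In this subsection the target and the observables are arbitrary, and $0\le\Gamma<\infty$.

#### 4.1.1 Log-concavity

Let $Y\ge0$ be a linear function of $p$, with mean $\mu>0$. By Prékopa's theorem, marginals of log-concave functions are log-concave [15]. Hence $y\mapsto\rho\{Y>y\}$ is log-concave, and it crosses $e^{-y/\mu}$ at most once, from above. The two functions have the same integral. This gives the classical comparison [16]

$$\langle\psi(Y/\mu)\rangle\le\int_0^\infty\psi(y)e^{-y}dy\qquad\text{for convex }\psi.\tag{4}$$

Take $Y=p_s$, with $\psi(y)=-\log y$ and then $\psi(y)=(y-1)\log y$. Using also $|\log y|\le2y/e-\log y$, we obtain

$$\langle\log p_s\rangle\ge\log\bar p_s-1,\qquad0\le\mathrm{Cov}(p_s,\log p_s)\le\bar p_s,\qquad\langle|\log(p_s/\bar p_s)|\rangle\le2.\tag{5}$$

We also need a lower bound on $\bar p$. The map $p\mapsto(1-1/K)p+\hat p/K$ sends $\mathcal P$ into itself. Its Jacobian is at least $e^{-1}$, and by concavity it lowers $S$ by at most $N/K$. On its image, $p_s\ge\hat p_s/K$. Therefore

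$$K\bar p_s\ge e^{-1-\Gamma N/K}\,\hat p_s.\tag{6}$$

#### 4.1.2 Integration by parts

**Proposition 2.** *There are a function $f\in V$ with $f\ge0$, and numbers $\delta_s\in[0,1]$ with $\sum_s\delta_s=m$, such that for all $s$*

$$\frac{1-\delta_s}{\bar p_s}\le f_s\le\frac1{\bar p_s}+\Gamma\Big(2+\log\frac1{\bar p_s}\Big).\tag{7}$$

*For $\Gamma=0$ the first inequality is an equality.*

*Proof.* Let $n_s$ be the projection onto $V^\perp$ of the coordinate vector indexed by $s$. For each facet $F$ of $\mathcal P$, choose one $s$ such that $p_s=0$ on $F$. The outward normal to $F$ is $-n_s/\|n_s\|_2$. Put $a_s=\|n_s\|_2^{-1}\int_F\rho$, which is the marginal density of $p_s$ at $0^+$. Put $a_s=0$ for the indices that were not chosen.

The density of $\rho$ is continuous on $\mathcal P$, and its gradient is integrable. For an affine vector field $\xi:\mathcal P\to V^\perp$, the divergence theorem therefore applies to $\rho\xi$. Since $\sum_s\xi_s=0$, the divergence is $\rho\,(\operatorname{div}\xi-\Gamma\,\xi\cdot\log p)$.

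Constant fields give $\xi\cdot(a-\Gamma\langle\log p\rangle)=0$ for all $\xi\in V^\perp$. Thus the nonnegative function

$$f_s=a_s+\Gamma(1-\langle\log p_s\rangle)$$

belongs to $V$. The field $\xi=p-q$, with $q\in\mathcal P$, gives

$$a\cdot q+\Gamma\langle(p-q)\cdot\log p\rangle=K-m.\tag{8}$$

Define

$$\delta_s=1-a_s\bar p_s-\Gamma\,\mathrm{Cov}(p_s,\log p_s)\le1 .$$

Equation (8) with $q=\bar p$ says that $\sum_s\delta_s=m$.

We next show that $\delta_s\ge0$. If $p_s$ is constant on $\mathcal P$, then $\delta_s=1$. Otherwise, by Prékopa's theorem, the marginal density of $p_s$ has the form $\rho_s(x)=e^{-\Gamma x\log x-W(x)}$ on an interval $[x_0,x_1]$, with $W$ convex. Integrating the derivative of $(x-\bar p_s)\rho_s(x)$ gives

$$(x_1-\bar p_s)\rho_s(x_1)+(\bar p_s-x_0)\rho_s(x_0)=1-\Gamma\,\mathrm{Cov}(p_s,\log p_s)-\mathrm{Cov}(p_s,W'(p_s)).$$

The left side is at least $a_s\bar p_s$. The last covariance is nonnegative because $W'$ is nondecreasing. Hence $\delta_s\ge0$.

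The covariance bounds in (5) now give

$$\frac{1-\delta_s}{\bar p_s}-\Gamma\le a_s\le\frac1{\bar p_s}.\tag{9}$$

Together with $\log\bar p_s-1\le\langle\log p_s\rangle\le0$, this proves (7). ∎

We use (7) in two ways. First, the exceptional set $X=\{s:\delta_s>1/2\}$ satisfies

$$|X|\le2m,\qquad\bar p_sf_s\ge\tfrac12\quad\text{for }s\notin X.\tag{10}$$

Second, for any fixed $\tau>\max(\gamma,0)$ and all large $N$,

$$\bar p_s\ge e^{-N\tau}\ \Longrightarrow\ f_s\le2e^{N\tau}.\tag{11}$$

#### 4.1.3 Large-$\Gamma$ case: proof of Theorem 1(b)

Since $a\cdot q\ge0$, equation (8) gives

$$\langle-q\cdot\log p\rangle\le\langle S\rangle+K/\Gamma\qquad(q\in\mathcal P).$$

For $q=p^{\rm ME}$ the left side is at least $S(p^{\rm ME})$, and (1) gives the first assertion. For $q=\hat p$, the bound $\langle S\rangle\le S(p^{\rm ME})$ gives $\langle I(p)\rangle\ge I(p^{\rm ME})-K/\Gamma$. Finally, $I(\bar p)\ge\langle I(p)\rangle$ by concavity. The case $\Gamma=\infty$ is immediate. ∎

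### 4.2 Low-order observables

By (11), wherever the center of mass is large, the polynomial $f$ is small. We show that a low-degree polynomial which is small on part of a soft target must be small on a very large subcube. This will contradict the normalization of $\bar p$. We may assume $k\ge1$.

#### 4.2.1 Anti-concentration

Influence bounds for rational functions, and their use in the Littlewood–Offord problem, appear in [14]. We claim no novelty for the next two lemmas, and prove them in the form needed here.

**Lemma 1.** *Let $g$ have degree at most $k$ on $\{\pm1\}^n$, and put $\varphi=1/(1+g^2)$. Let $x$ be uniform, and let $x^i$ be $x$ with coordinate $i$ flipped. Then*

$$\sum_i\mathbb E\,(\varphi(x)-\varphi(x^i))^2\le32k\sqrt n .$$

*Proof.* Let $P_j$ be the space of polynomials of degree at most $j$, with $P_j=\{0\}$ for $j<0$. Let $\Pi_j$ be the orthogonal projection onto $P_j$. Regard $\varphi$ as a multiplication operator, and put $\Theta_j=(1-\Pi_j)\varphi\,\Pi_j$.

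The operator $\Theta_j$ has norm at most 1. It vanishes on $P_j^\perp$ and on $(1+g^2)P_{j-2k}\subset P_j$. Its rank, and hence its squared Frobenius norm, is therefore at most $\dim P_j-\dim P_{j-2k}$. Summing over $j$ and computing in the basis of monomials, we get

$$2k\,2^n\ge\sum_{j=0}^n\|\Theta_j\|_F^2=\sum_U\tilde\varphi(U)^2\sum_A\big(|A\triangle U|-|A|\big)_+ .$$

For a uniformly random set $A$, the difference $|A\triangle U|-|A|$ is a sum of $|U|$ independent signs. By Khintchine's inequality its positive part has mean at least $\sqrt{|U|}/4\ge|U|/(4\sqrt n)$. Hence $\sum_U|U|\tilde\varphi(U)^2\le8k\sqrt n$. The sum in the lemma equals $4\sum_U|U|\tilde\varphi(U)^2$. ∎

**Lemma 2.** *Let $\pi$ be a product measure with no $\theta$-frozen spin, and let $g$ have degree at most $k$. Let $B_1,\dots,B_r$ be disjoint sets of at most $k$ spins. Suppose that, for each $j$ and all values of the spins outside $B_j$, some choice of the spins in $B_j$ gives $|g|\ge2$. Then*

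$$\pi\{|g|\le1\}\le400\,k\,\theta^{-k}/\sqrt r .$$

*Proof.* Draw $s^+$ and $s^-$ independently from $\pi$. For $x\in\{\pm1\}^r$, let $s(x)$ agree with $s^{x_j}$ on $B_j$, and with $s^+$ outside the blocks. Then $g_{s(x)}$ has degree at most $k$ in $x$.

The configuration $s(x)$ has law $\pi$, and flipping $x_j$ resamples the block $B_j$. When $|g_{s(x)}|\le1$, the resampling produces $|g|\ge2$ with conditional probability at least $\theta^k$. In that case $\varphi$ changes by at least $3/10$. Averaging Lemma 1 over $s^\pm$ gives

$$0.09\,r\,\theta^k\,\pi\{|g|\le1\}\le32k\sqrt r.\qquad∎$$

#### 4.2.2 From the target to a large subcube

The next proof removes disjoint monomials one degree at a time, a device familiar from [12,13].

**Proposition 3.** *Let the target be soft, let $k=o(\log N)$, and fix $\eta,\epsilon>0$. For large $N$ the following holds. If $g$ has degree at most $k$ and $\hat p\{|g|\le1\}\ge\eta$, then $|g|\le e^{\epsilon N}$ on some subcube obtained by fixing at most $\epsilon N$ spins.*

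*Proof.* Choose $\theta$ so that the mean number of $\theta$-frozen spins is at most $\eta\epsilon N/4$. The components of the mixture with more than $\epsilon N/2$ frozen spins have total weight at most $\eta/2$. Hence one of the other components, $\pi$, satisfies $\pi\{|g|\le1\}\ge\eta/2$.

We fix spins in stages, starting with the frozen spins of $\pi$. At each stage we choose values that keep the conditional probability of $\{|g|\le1\}$ at least $\eta/2$. We continue to write $g$ for the restricted polynomial. Put $r=\lceil\sqrt N\rceil$. Since $k=o(\log N)$, the bound of Lemma 2 is less than $\eta/2$ for large $N$.

For $d=k,\dots,1$, suppose that the absolute values of the coefficients of degree greater than $d$ sum to at most $t_d$. Initially $t_k=0$. Call $B$ *heavy* if $|B|=d$ and $|\tilde g(B)|\ge t_d+2$.

If $B$ is heavy and all spins outside $B$ are fixed, the coefficient of $s_B$ has absolute value at least 2. Some choice of the spins in $B$ then gives $|g|\ge2$. By Lemma 2, a maximal family of disjoint heavy sets has fewer than $r$ members. Fix all the spins in such a family.

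Every heavy set has now lost a spin. The remaining terms of degree at least $d$ come from old terms of higher degree, or from sets that were not heavy. We may thus take

$$t_{d-1}=t_d+N^k(t_d+2).$$

At the end, at most $\epsilon N/2+k^2r\le\epsilon N$ spins are fixed, and $t_0\le2(N^k+1)^k=e^{o(N)}$. On the final subcube $g$ varies by at most $2t_0$ and takes a value in $[-1,1]$. ∎

#### 4.2.3 Proof of Theorem 1(a) and Corollary 1

Here $m\le(N+1)^k$, so $|X|=e^{o(N)}$. We bound the positive and negative parts of $\log(K\bar p_s)$ separately.

*Positive part.* Fix $\epsilon>0$ with $\log2-3\epsilon>\max(\gamma,0)$, and let $G=\{s:K\bar p_s\ge e^{3\epsilon N}\}$. By (11), $0\le f\le2Ke^{-3\epsilon N}$ on $G$.

Suppose that $\hat p(G)\ge\eta>0$ for infinitely many $N$. Proposition 3 then gives $f\le2Ke^{-2\epsilon N}$ on at least $K2^{-\epsilon N}$ configurations. At least half of them lie outside $X$. By (10), each of these has $\bar p_s\ge e^{2\epsilon N}/(4K)$. Their total mass is at least $e^{\epsilon N}/8$, which is impossible.

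Thus $\hat p(G)\to0$. Since $\log(K\bar p_s)\le N$ and $\epsilon$ is arbitrarily small, the positive part contributes $o(N)$.

*Negative part.* Because $f\in V$, inequality (7) gives, for large $N$,

$$\hat p\cdot f=\bar p\cdot f\le K+\Gamma(2+N)\le2K .$$

By (10) and Jensen's inequality, the configurations outside $X$ contribute at most

$$\sum_s\hat p_s\log(1+2f_s/K)\le\log5 .$$

By (6), those in $X$ contribute at most $\sum_{s\in X}\hat p_s(2-\log\hat p_s)\le3+\log(2m)=o(N)$.

This proves the first estimate of the theorem. The second follows from the last bound in (5).

*Tail bound.* The linear function $Y=\sum_s\hat p_sp_s/\bar p_s$ has mean 1, and $I(p)\le I(\bar p)+\log Y$ by Jensen's inequality. For $y\ge1$, (4) gives

$$\rho\{Y\ge y\}\le\langle(Y-y+1)_+\rangle\le e^{1-y}.$$

Take $y=e^{\epsilon N-I(\bar p)}$. ∎

For Corollary 1, suppose first that $\gamma<\log2$. Theorem 1(a) gives $\bar p_s/\hat p_s\to0$ in probability under $\hat p$. Hence $\sum_s\min(\bar p_s,\hat p_s)\to0$, that is, $\|\bar p-\hat p\|_1\to2$. If $\gamma>\log2$, note that $p^{\rm ME}=\hat p$, and apply Theorem 1(b) with Pinsker's inequality. In both cases the inequality $\|\bar p-\hat p\|_1\le\langle\|p-\hat p\|_1\rangle$ gives the remaining limit. ∎

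#### 4.2.4 Proof of Proposition 1

Put $\eta=\epsilon/(2H)$ and $k=\lceil4\eta^{-2}\log N\rceil$. Split the spins into blocks of sizes between $k$ and $2k$. Let $v_s$ count the blocks whose magnetization per spin differs from $\tanh H$ by more than $\eta$. This observable has degree at most $2k$, and Hoeffding's inequality gives $\hat p\cdot v\le2/N$.

Every admissible distribution therefore has mass at least $1-2/N$ on $G=\{v=0\}$. On $G$ we have $\omega_s\le\sigma_1+H\eta$, so $|G|\le e^{N(\sigma_1+H\eta)}$. The measure $\rho$ is invariant under permutations of $G$, so $\bar p_s\ge1/(2|G|)$ there. Outside $G$, (6) gives $\log(K\bar p_s)\ge-O(N)$. Hence $I(\bar p)\ge N(\log2-\sigma_1-H\eta)-O(1)$. ∎

### 4.3 Smooth random observables

Throughout this subsection the target is regular and the ensemble is smooth. We write $a\lesssim b$ when $a\le N^Cb$ for a constant $C$ and all large $N$.

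#### 4.3.1 Estimates valid on the whole version space

Let $L$ be the $M\times K$ matrix with rows $v^\mu$, and put

$$\|x\|_w^2=\sum_Aw_A\Big(\sum_sx_ss_A\Big)^2 .$$

We use the matrix deviation inequality [17, Theorem 9.1.1]. For a standard Gaussian matrix $\mathsf G$ with $M$ rows, a standard Gaussian vector $\zeta$ and a bounded set $\mathcal T$, it states that

$$\mathbb E\sup_{y\in\mathcal T}\big|\,\|\mathsf Gy\|_2-\sqrt M\|y\|_2\big|\le C\,\mathbb E\sup_{y\in\mathcal T}|\zeta\cdot y| .$$

Take for $\mathcal T$ the image of the unit $\ell_1$ ball under $x\mapsto(\sqrt{w_A}\sum_sx_ss_A)_A$. The right side is then $C\,\mathbb E\max_s|v_s|=O(\sqrt N)$. By Markov's inequality, with probability tending to one,

$$\big|\,\|Lx\|_2-\sqrt M\|x\|_w\big|\le N\|x\|_1\qquad\text{for all }x.\tag{12}$$

We work on this event. In particular, every column of $L$ has norm at most $\ell=\sqrt M+N$.

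Call a function $\phi$ *tame* if its degree and its supremum norm are bounded independently of $N$. By (2), multiplication by a single spin increases $\|x\|_w^2$ by a factor of at most $N^c$. A tame function has polynomially many coefficients, all bounded. Its pointwise product with $x$ therefore satisfies $\|\phi x\|_w\lesssim\|x\|_w$. Moreover $|\phi\cdot x|\le w_\emptyset^{-1/2}\|\phi x\|_w$.

Now let $x=p-\hat p$ with $p\in\mathcal P$. Then $Lx=0$, so (12) gives $\|x\|_w\le N\|x\|_1/\sqrt M$. Applying (12) again to $\phi x$, we obtain

$$|\phi\cdot x|\lesssim\|x\|_1/\sqrt M,\qquad\|L(\phi x)\|_2\lesssim1.\tag{13}$$

The powers of $N$ depend only on $c$ and on the degree of $\phi$. If the ensemble is finitely smooth, Parseval's identity also gives

$$\|x\|_2\lesssim\|x\|_w\lesssim\|x\|_1/\sqrt M.\tag{14}$$

Let $T_\epsilon=\{s:|\omega_s-\sigma_1|\le\epsilon\}$. Apply (13) to $\phi=(\omega-\sigma_1)^2$, for which $\hat p\cdot\phi\to0$. If $C_0$ is large enough and $M\ge N^{C_0}$, then for every fixed $\epsilon>0$,

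$$\min_{p\in\mathcal P}p(T_\epsilon)\to1,\qquad|T_\epsilon|\le e^{N(\sigma_1+\epsilon)}.\tag{15}$$

Finally, $\hat p_s\le e^{-N(\sigma_1-\epsilon)}$ on $T_\epsilon$. Hence, for every fixed $\sigma'<\sigma_1$,

$$\max_{|G|\le e^{N\sigma'}}\hat p(G)\to0.\tag{16}$$

#### 4.3.2 Large-$\Gamma$ case: proof of Theorems 2(a) and 3(d)

For $x=p-\hat p$, Pinsker's inequality and (1) give

$$\tfrac12\|x\|_1^2\le\mathrm{KL}(p\,\|\,\hat p)=N\omega\cdot x+S(\hat p)-S(p)\le N\omega\cdot x+\mathrm{KL}(p\,\|\,p^{\rm ME}).$$

By (13), $N\omega\cdot x\le\frac14\|x\|_1^2+N^C/M$ for a constant $C$. Theorem 1(b) then yields

$$\langle\|p-\hat p\|_1^2\rangle\le4N^C/M+4K/\Gamma.\tag{17}$$

This tends to zero if $C_0>C$ and $\gamma>\log2$. The limit of the entropy follows from $|S(p)-S(\hat p)|\le N\|p-\hat p\|_1+1$. Combining (14) with (17) proves Theorem 3(d). ∎

#### 4.3.3 Small-$\Gamma$ case: size of the multipliers

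Write the function of Proposition 2 as $f=\lambda_0+L^{\mathsf T}\lambda$, with $\lambda_0\in\mathbb R$ and $\lambda\in\mathbb R^M$.

**Lemma 3.** *Assume (12) and $M\ge N^{C_0}$. If*

$$\max(\gamma,\sigma_1)<\tau<\min(\log2,\ \omega_0-\alpha/2),$$

*then $\|\lambda\|_2>e^{N\tau}$ for large $N$.*

*Proof.* Suppose that $\|\lambda\|_2\le e^{N\tau}$. By (15), some configuration has $\bar p_s\ge e^{-N\tau}$. There $0\le f_s\le2e^{N\tau}$, by (11). Since $|f-\lambda_0|\le\ell\|\lambda\|_2$ everywhere,

$$|\lambda_0|+\max f\lesssim e^{N\tau}\sqrt M.\tag{18}$$

Let $x=\bar p-\hat p$ and let $\phi$ be tame. By (13) and (18),

$$\Big|\sum_s\phi_sf_sx_s\Big|=|\lambda_0\,\phi\cdot x+\lambda\cdot L(\phi x)|\lesssim e^{N\tau},$$

so this sum is $o(K)$. By (7), $\sum_s|\bar p_sf_s-1|\le m+\Gamma(2+N)=o(K)$. Therefore

$$\sum_s\phi_s\hat p_sf_s=\sum_s\phi_s+o(K).$$

Choose $\phi=\epsilon^2-(\omega-\omega_0)^2$, with $0<\epsilon<\omega_0-\alpha/2-\tau$. By regularity the right side is $(\epsilon^2+o(1))K$. On the left, only configurations with $\omega_s>\omega_0-\epsilon$ contribute positively. The left side is thus at most $\epsilon^2Ke^{-N(\omega_0-\epsilon)}\max f$, which is $o(K)$ by (18). This is a contradiction. ∎

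#### 4.3.4 A gap above zero

The next lemma says that a nonnegative combination of Gaussian observables cannot come close to zero in many places. If it did, a slight change of the observables would almost certainly make it negative somewhere.

For a set $D$ of spins, put $\kappa_D^2=2^{|D|}\min_{A\subset D}w_A\le1$.

**Lemma 4.** *Suppose that $\kappa_D\ge e^{-N}$ and that $N$ is large. Outside an event of probability $e^{-N}$, the following holds whenever (12) does. For every $f=\lambda_0+L^{\mathsf T}\lambda\ge0$ with $\lambda\ne0$, the configurations satisfying*

$$f_s\le\kappa_D\|\lambda\|_2/N$$

*have at most $N^2M$ distinct restrictions to $D$.*

*Proof.* Put $\kappa=\kappa_D$, $h=\kappa/N$ and $n=N^2M$. Split off a variance $\kappa^22^{-|D|}$ from each coefficient with $A\subset D$. This represents the observables as

$$v_s^\mu=u_s^\mu+\kappa z^\mu(s_D),$$

where $s_D$ is the restriction of $s$ to $D$. The $z^\mu(y)$, for $y\in\{\pm1\}^D$, are independent standard Gaussians, independent of $u$.

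Condition on $u$, and fix $(\lambda_0,\lambda)$ with $\|\lambda\|_2=1$. The variables $F(y)=\min\{f_s:s_D=y\}$ are then independent Gaussians of variance $\kappa^2$. We claim that

$$\Pr\{F(y)\le2h\}\le e^6\Pr\{F(y)<-h\}+2^{-N}.\tag{19}$$

The two probabilities are $\Phi(b+3/N)$ and $\Phi(b)$ for some $b$, where $\Phi$ is the Gaussian distribution function. If $b\ge-N$, use $(\log\Phi)'\le N+1$ on $[-N,\infty)$. If $b<-N$, the first probability is at most $2^{-N}$. This proves (19).

Call $(\lambda_0,\lambda)$ *bad* if $F\ge-h$ everywhere and $F(y)\le2h$ for at least $n$ patterns $y$. Let $n_0=\sum_y\Pr\{F(y)<-h\}$. The first requirement has probability at most $e^{-n_0}$. By (19) and the exponential Markov inequality, the second has probability at most $\exp(-n+2e^6n_0+2)$. Use the first bound if $n_0\ge n/(4e^6)$, and the second otherwise. A fixed pair is therefore bad with probability at most $e^{-c_1n}$, for an absolute constant $c_1>0$.

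Take an $h/2$-net of $[-2\ell,2\ell]$ and an $h/(2\ell)$-net of the unit sphere. Their product has $e^{O(NM)}$ points. With probability at least $1-e^{-N}$, none of these points is bad.

Suppose now that (12) holds and that some $f$ violates the conclusion. Normalize it so that $\|\lambda\|_2=1$. It takes a value in $[0,h]$, so $|\lambda_0|\le2\ell$. Some point of the net then gives a function within $h$ of $f$ at every configuration. That point is bad. ∎

#### 4.3.5 Condensation: proof of Theorems 2(b) and 3(c)

Condition (3) holds in both cases, since $\alpha=0$ in Theorem 2(b). Choose $\tau$ as in Lemma 3, and $\epsilon>0$ such that $\max(\gamma,\sigma_1)<\tau-3\epsilon$.

Partition the spins into blocks $D$ with $\kappa_D\ge Ne^{-\epsilon N}$. For a finitely smooth ensemble a single block suffices. For any smooth ensemble, (2) gives $w_A\ge N^{-c(|A|+1)}$. We can then use $O(\log N)$ blocks, each of size at most $\epsilon N/(c\log N)$. With probability tending to one, the conclusion of Lemma 4 holds for every block.

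Let $f$ be the function of Proposition 2, and put

$$Z=\{s:f_s\le e^{N(\tau-\epsilon)}\}.$$

By Lemmas 3 and 4, $Z$ has at most $N^2M$ restrictions to each block. Hence $|Z|\le(N^2M)^{O(\log N)}=e^{o(N)}$ in Theorem 2(b), and $|Z|\le N^2M$ in Theorem 3(c).

Outside $Z$, (11) forces $\bar p_s<e^{-N(\tau-2\epsilon)}$. Thus

$$\bar p(T_\epsilon\setminus Z)\le e^{N(\sigma_1+3\epsilon-\tau)}\to0,$$

and (15) gives $\bar p(Z)\to1$. On the other hand $\hat p(Z)\to0$, by (16). It follows that

$$\|\bar p-\hat p\|_1\to2,\qquad\langle S\rangle\le S(\bar p)\le\log|Z|+o(N),\qquad R\ge\frac{1-o(1)}{|Z|},$$

where the last bound is the Cauchy–Schwarz inequality on $Z$. This proves Theorem 2(b). Theorem 3(c) follows from these bounds and the opposite bounds of Theorem 3(b), proved next. ∎

#### 4.3.6 Proof of Theorems 3(a) and 3(b)

Let $p\in\mathcal P$ and $x=p-\hat p$. The distance bound in (b) is (14). For the entropy bound, fix $\epsilon\in(0,\alpha)$. The set $G=\{s:p_s\ge e^{\epsilon N}/M\}$ has at most $Me^{-\epsilon N}$ elements. By (14) and (16),

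$$p(G)\le\hat p(G)+\sqrt{|G|}\,\|x\|_2\to0$$

uniformly in $p$. Hence $S(p)\ge(1-o(1))(\log M-\epsilon N)$, which proves (b).

If $\alpha>\sigma_1$, take $0<\epsilon<\alpha-\sigma_1$. The usual argument of compressed sensing gives

$$\|x\|_1=2\sum_s(\hat p_s-p_s)_+\le2\sqrt{|T_\epsilon|}\,\|x\|_2+2(1-\hat p(T_\epsilon))\to0 .$$

Finally, let the observables be arbitrary, and suppose that $\max(\alpha,\gamma)<\sigma_1-\epsilon$ for some $\epsilon>0$. By (10) and (16), $\hat p(T_\epsilon\setminus X)\to1$. Take $s\in T_\epsilon\setminus X$.

If $\bar p_s\ge2\hat p_s$, then $\langle|p_s-\hat p_s|\rangle\ge\hat p_s$. Otherwise (9) gives $a_s\ge1/(4\hat p_s)-\Gamma\ge1/(8\hat p_s)$ for large $N$. The function $\rho\{p_s>y\}$ is log-concave, equals 1 at $y=0$, and has right derivative $-a_s$ there. It is therefore at most $e^{-a_sy}$, and so

$$\rho\{p_s\le\hat p_s/2\}\ge1-e^{-1/16}.$$

In both cases $\langle|p_s-\hat p_s|\rangle\ge\hat p_s/40$. Summing over $s$ completes the proof of (a). ∎

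## 5 Conclusion

In the settings studied here, the success of the ME distribution does not follow from the constraints alone. With observables of degree $o(\log N)$ and a soft target, an unbiased admissible distribution gains only $o(N)$ in log-likelihood, and averaging over the version space does not help. With finitely smooth Gaussian observables and a regular target, an unbiased draw needs exponentially many observables, while ME needs polynomially many. This supports, in the large-$N$ limit, the trend seen for small neural populations in [5].

Three questions remain open. We have not described the critical line $\gamma=\log2$. For targets with $2(\omega_0-\log2)<\sigma_1$, we have not located the boundary of the condensed phase in the range $2(\omega_0-\log 2)<\alpha<\sigma_1$. Finally, condensation is proved only for smooth Gaussian observables. For the complete set of pairwise correlations, Theorem 1 gives the prediction error of a typical admissible distribution, but not its entropy.

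## Appendix A. Examples of soft targets

**Independent errors.** Given the configuration before the flips, the spins are independent. None of them is $\theta$-frozen when $\theta$ is the flip probability.

**Ising models.** We use the Hubbard–Stratonovich transformation. Put $J'=J+b\,\mathrm{Id}$, which is positive semidefinite. Let $y=\sqrt{J'}\,s+z$, where $s\sim\hat p$ and $z$ is an independent standard Gaussian vector. Given $y$, the spins are independent, with fields

$$h+\sqrt{J'}\,y=h+J's+\sqrt{J'}\,z .$$

The mean squared norm of this vector is $O(N)$. The mean number of fields larger than $t$ in absolute value is thus $O(N/t^2)$, which gives softness.

**Markov random fields.** We use an induction of Dobrushin's type; see [18]. Let $F_i$ be the operator that flips spin $i$, and put

$$z=\frac1{2^{\Delta+1}b},\qquad q_D=\prod_{j\in D}(1-zF_j)\,\hat p .$$

We show by induction on $|D|$ that $0<\frac12q_D\le q_{D\cup\{i\}}\le q_D$ for $i\notin D$.

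Let $D'$ be $D$ with the neighbors of $i$ removed. The ratio $F_i\hat p/\hat p$ does not depend on the spins in $D'$, so $F_iq_{D'}\le b\,q_{D'}$. The induction hypothesis gives

$$0<F_iq_D\le F_iq_{D'}\le b\,q_{D'}\le2^\Delta b\,q_D,$$

which proves the claim.

Thus $q=q_{\{1,\dots,N\}}$ is positive. Inverting the operators gives $\hat p\propto\prod_j(1+zF_j)\,q$. The target is therefore obtained from a distribution by independent flips of probability $z/(1+z)$, as in the first example.

## Appendix B. The center of mass for weak fields

Take the ISM, a power-law spectrum, $\Gamma=0$ and any $\alpha\in(0,\log2)$. We show that $\|\bar p-\hat p\|_1\to0$ if $H$ is small enough, although $\alpha<\sigma_1$ for such $H$.

Put $x=\bar p-\hat p$, $g_s=1/\hat p_s$ and $u_s=\bar p_s/\hat p_s$. By Proposition 2, $f_s=(1-\delta_s)/\bar p_s$ and $f\cdot x=0$. Therefore

$$g\cdot x=(g-f)\cdot x\ge\sum_s(1-\delta_s)\frac{(u_s-1)^2}{u_s}-m .$$

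We have $g_s=K(\cosh H)^{2N}\prod_i(1-s_i\tanh H)$. The Cauchy–Schwarz inequality and (12) give

$$g\cdot x\le\|x\|_w\Big(\sum_A\frac{\tilde g(A)^2}{w_A}\Big)^{1/2}\lesssim\frac{K(\cosh H)^{2N}(1+\tanh H)^N}{\sqrt M}\le\frac{Ke^{2HN}}{\sqrt M}.$$

The number of configurations with $|u_s-1|>1/N$ is thus $\lesssim M+Ke^{2HN}/\sqrt M$. As $H\to0$ we have $\sigma_1\to\log2$. For small $H$ this number is therefore exponentially smaller than $e^{N\sigma_1}$. By (16) these configurations have vanishing target mass, and so $\sum_s(\hat p_s-\bar p_s)_+\to0$.

In this regime the center of mass learns the target, while by Theorem 3(a) individual draws do not.

## References

1. E. T. Jaynes, Information theory and statistical mechanics. Phys. Rev. 106, 620 (1957).
2. E. Schneidman, M. J. Berry, R. Segev, W. Bialek, Weak pairwise correlations imply strongly correlated network states in a neural population. Nature 440, 1007 (2006).
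3. T. Obuchi, S. Cocco, R. Monasson, Learning probabilities from random observables in high dimensions: the maximum entropy distribution and others. J. Stat. Phys. 161, 598 (2015).
4. T. Obuchi, R. Monasson, Learning probability distributions from smooth observables and the maximum entropy principle: some remarks. J. Phys.: Conf. Ser. 638, 012018 (2015).
5. U. Ferrari, T. Obuchi, T. Mora, Random versus maximum entropy models of neural population activity. arXiv:1612.02807.
6. A. Barvinok, J. Hartigan, Maximum entropy Gaussian approximation for the number of integer points and volumes of polytopes. arXiv:0903.5223.
7. F. Gamboa, M. Venker, Limit theorems under several linear constraints. arXiv:2503.13361.
8. M. Henk, E. Linke, Cone-volume measures of polytopes. arXiv:1305.5335.
9. S. Dittmer, H. Lyu, I. Pak, Phase transition in random contingency tables with non-uniform margins. Trans. Amer. Math. Soc. 373 (2020).
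10. C. D. White, M. Winer, N. Bernstein, Eigenstate condensation in quantum systems with finite-dimensional Hilbert spaces. arXiv:2601.18869.
11. B. F. Albanna, C. Hillar, J. Sohl-Dickstein, M. R. DeWeese, Minimum and maximum entropy distributions for binary systems with known means and pairwise correlations. Entropy 19 (2017); arXiv:1209.3744.
12. A. Razborov, E. Viola, Real advantage. ACM Trans. Comput. Theory 5 (2013).
13. R. Meka, O. Nguyen, V. Vu, Anti-concentration for polynomials of independent random variables. Theory Comput. 12 (2016).
14. A. Grebennikov, Optimal bound for the polynomial Littlewood–Offord problem. arXiv:2610.08708.
15. A. Prékopa, On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335 (1973).
16. R. E. Barlow, F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston (1975).
17. R. Vershynin, *High-Dimensional Probability*. Cambridge University Press (2018).
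18. A. D. Scott, A. D. Sokal, The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. J. Stat. Phys. 118, 1151 (2005).
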